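\documentclass[fleqn,12pt]{article}
\usepackage{mathptmx,mathrsfs,amsmath,amssymb,amsthm,geometry,indentfirst,cite}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\Xh}{\widehat{X}}

\begin{document}
\begin{sloppypar}
\begin{flushleft}
\LARGE{When does salary risk reduce the stock holding of a defined contribution pension plan?}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}

\noindent We study the effect of unhedgeable salary risk on a defined contribution (DC) pension plan that maximizes expected utility of terminal wealth. The market is of Black--Scholes type, borrowing is allowed, and relative risk aversion lies between two positive constants. The salary is any nonnegative process that is independent of the stock and has a square integrable total, so it may have stochastic volatility, jumps and common shocks. We prove that every salary risk which raises expected marginal utility weakly lowers the optimal stock holding if and only if Merton's value function has nonincreasing absolute prudence at every date. Under this condition the plan never holds more stock than it would if future contributions were replaced by their conditional mean. The corresponding condition on the utility alone, which settles the one-period problem, is not enough. We also prove that no utility in the class makes the holding monotone in salary risk. For each of them, including every power utility, there is a two-valued salary for which an arbitrarily small, independent, zero-mean shock, revealed early, multiplies the initial stock holding by more than any prescribed factor.

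\noindent\textbf{Keywords}

\noindent DC pension plan, Stochastic salary, Background risk, Standard risk aversion, Common shock dependence, Comparative statics

\section{Introduction}

The member of a DC pension plan bears two risks before retirement. She chooses her exposure to the stock market, while most of the risk in her salary can be neither chosen nor hedged. The usual advice is that a member with a riskier salary should hold less stock. This paper asks for which preferences that advice is correct.

Salary models have become increasingly detailed. Cairns et al.\cite{Cairns} use a lognormal salary. Zhang and Tian \cite{ZT} give the salary a Heston variance, and let the salary and its variance jump both separately and through a common shock. They minimize a quadratic loss and obtain a strategy in closed form. That strategy does not depend on the variance, and the salary jumps enter it only through their contribution to the mean growth rate. So the effect of these risks on investment has to be studied under other preferences, for which explicit solutions are rarely available.

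In one period the question has a classical answer. Following Pratt and Zeckhauser \cite{PZ}, Kimball \cite{Kimball} shows that every independent risk which raises expected marginal utility reduces risky investment when absolute risk aversion and absolute prudence are decreasing. Such utilities are called standard. Gollier and Pratt \cite{GP} characterize the larger class for which every zero-mean risk has this effect. Standardness survives the addition of an independent risk. Hence a standard investor reduces her holding again each time an independent zero-mean risk is added. Increases in risk that are not independent additions require stronger conditions, see Eeckhoudt et al.\cite{EGS}.

Less is known when the member trades while the risk unfolds. Elmendorf and Kimball \cite{EK} treat two periods. Franke et al.\cite{FSS} consider a complete market, utilities with linear risk tolerance, and a background risk revealed at the horizon. For power utility and lognormal income, Duffie et al.\cite{DFSZ} study the Hamilton--Jacobi--Bellman equation, and Koo \cite{Koo} shows that income risk and a borrowing constraint reduce risky investment below its frictionless level. Bensoussan and Park \cite{BP} give further comparative statics with independent income, and Henderson \cite{Henderson} solves models with exponential utility. Other evidence is approximate or numerical, see \cite{Viceira}, \cite{CGM} and, for a recent DC model, \cite{Feng}. For general utilities without income, comparison and shape theorems are given by Xia \cite{Xia} and by K\"allblad and Zariphopoulou \cite{KZ}. We know of no earlier necessary and sufficient condition that covers general utilities and general salary dynamics.

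We work in a Black--Scholes market with a salary independent of the stock, and obtain two main results. The first is a dynamic form of Kimball's theorem. The exact condition is that Merton's value function be standard at every date. It bounds the optimal strategy along its own path, with no Markov assumption on the salary, and we give explicit tests for it. The second result shows that the one-period theory of successive risks has no dynamic counterpart. For every utility in our class, there is a risky salary for which the addition of an independent zero-mean shock increases the stock holding, and the factor of increase is unbounded.

Section 2 sets out the market, the salary and the preferences. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

\section{Model assumptions and notations}

Let $(\Omega,\F,\Prob)$ carry a Brownian motion $W$ and a filtration $\{\G_t\}_{0\le t\le T}$ independent of $W$, where $T$ is the retirement time. This filtration represents information about the salary. We assume that it satisfies the usual conditions, that $\G_0$ is trivial, and that each $\G_t$ is countably generated up to null sets. The member observes the augmentation $\{\F_t\}$ of $\{\F^W_t\vee\G_t\}$. We write $\E_t$ for conditional expectation given $\F_t$.

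\subsection{The financial market}

All amounts are measured in units of the cash account. The stock price follows
\begin{equation}
\frac{dS(t)}{S(t)}=\mu\,dt+\sigma\,dW(t),\qquad \mu>0,\quad \sigma>0.
\end{equation}
Put $\theta=\mu/\sigma$ and $\varpi=\mu/\sigma^2$. The state price density is $Z_t=\exp[-\theta W(t)-\theta^2t/2]$. We write $Z_{t,s}=Z_s/Z_t$ and $d\mathbb{Q}=Z_T\,d\Prob$.

\subsection{The pension model}

The member pays a fixed proportion $\xi\in(0,1]$ of her salary into the fund.

\begin{definition}
A salary model consists of a filtration $\{\G_t\}$ as above and a nonnegative $\{\G_t\}$-progressive process $L$ whose total contribution $H=\int_0^T\xi L(t)dt$ satisfies $\E H^2<\infty$.
\end{definition}

\begin{remark}
An example is the salary of \cite{ZT} with no loading on the stock,
\begin{align*}
dL(t)/L(t-)&=\mu_Ldt+\sqrt{V(t)}\,dW_L(t)+\eta_{LL}dN_L(t)+\eta_{Lc}dN_c(t),\\
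dV(t)&=\kappa(\bar V-V(t))dt+\sigma_V\sqrt{V(t)}\,dW_V(t)+\eta_{VV}dN_V(t)+\eta_{Vc}dN_c(t),
\end{align*}
whenever $\E H^2<\infty$. Here $N_L,N_V,N_c$ are Poisson processes, $\eta_{LL},\eta_{Lc}>-1$ and $\eta_{VV},\eta_{Vc}\ge0$.
\end{remark}

Let $\pi(t)$ be the amount held in the stock. The fund evolves as
\begin{equation}
dX(t)=\pi(t)\big(\mu\,dt+\sigma\,dW(t)\big)+\xi L(t)dt,\qquad X(0)=x>0.
\end{equation}
A strategy is admissible if it is predictable, $\E\int_0^T\pi^2(t)dt<\infty$ and $X(T)\ge0$. There is no other restriction on borrowing or short-selling. The value function is
\begin{equation}
\psi(x)=\sup_{\pi}\E\,U(X(T)).
\end{equation}
Let $\Xh(t)=X(t)-\int_0^t\xi L(s)ds$ be the fund net of contributions. Since $X(T)=\Xh(T)+H$, the problem depends on the salary model only through $H$ and $\{\G_t\}$.

The utility $U\in C^4(0,\infty)$ has $U'>0$, and $U(0)=U(0+)$. Its risk tolerance is $R_U=-U'/U''$. Throughout the paper we assume that
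\begin{equation}\label{class}
0<c_1\le-\frac{wU''(w)}{U'(w)}\le c_2<\infty,\qquad R_U'\ \text{ and }\ R_UR_U''\ \text{ are bounded}.
\end{equation}

\begin{definition}
A finite model consists of dates $0=t_0<\dots<t_n=T$, finite $\sigma$-fields $\T_0\subset\dots\subset\T_n$ independent of $W$ with $\T_0$ trivial, and a $\T_n$-measurable total contribution $H\ge0$. The member learns $\T_k$ at time $t_k$, and $X(T)=\Xh(T)+H$.
\end{definition}

If $H$ is known before $T$, a finite model is a salary model, because $H$ can be paid at a constant rate over the remaining time. In a finite model the optimal strategy is unique and continuous between the dates (Lemma \ref{finite}), so the initial holding $\pi^*(0)$ is well defined.

\section{The optimal portfolio}

The benchmark is a member with no salary risk. Let $\varphi(t,w)$ be Merton's value function at time $t$, where $w$ is the fund plus all remaining sure contributions. Her risk tolerance and optimal stock holding are
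\begin{equation}
R(t,w)=-\frac{\varphi_w(t,w)}{\varphi_{ww}(t,w)},\qquad \pi^M(t,w)=\varpi R(t,w),
\end{equation}
with $\pi^M(t,0)=0$. Her absolute prudence is $-\varphi_{www}/\varphi_{ww}=(1+R_w)/R$.

\begin{theorem}\label{main}
(Main result) Fix $U$ satisfying Eq.(\ref{class}), the market and $T$. Consider the following statements.
\begin{itemize}
\item[(A)] Each $\varphi(t,\cdot)$ has nonincreasing absolute prudence. Equivalently,
\begin{equation}
RR_{ww}\le R_w(1+R_w)\quad\text{on }[0,T]\times(0,\infty).
\end{equation}
\item[(B)] For every salary model and every $x>0$ there is a unique optimal strategy, and $dt\otimes d\Prob$-almost everywhere
\begin{equation}\label{B}
0\le\pi^*(t)\le\pi^M(t,w)\quad\text{for all }w>0\text{ with }\varphi_w(t,w)\le\E_t\,U'(X^*(T)).
\end{equation}
\item[(C)] For every salary model and every $x>0$ there is a unique optimal strategy, and $dt\otimes d\Prob$-almost everywhere
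\begin{equation}\label{C}
0\le\pi^*(t)\le\pi^M\Big(t,\;X^*(t)+\E_t\int_t^T\xi L(s)ds\Big).
\end{equation}
\item[(D)] $RR_{ww}\le 2R_w(1+R_w)$ on $[0,T]\times(0,\infty)$.
\end{itemize}
Then $(A)\Leftrightarrow(B)\Rightarrow(C)\Rightarrow(D)$.
\end{theorem}

\emph{Proof.} See Appendix. $\square$

Statement (B) is Kimball's comparison. The member holds no more stock than any member without salary risk whose expected marginal utility is at most her own. Statement (C) is the comparison of Gollier and Pratt, in which the remaining contributions are replaced by their mean.

\begin{remark}
Write the curvature $-\varphi_{ww}$ as a function $\Phi_t$ of the marginal value $\varphi_w$. Condition (A) says that $\Phi_t$ is convex, and news about the salary acts on the holding through Jensen's inequality for $\Phi_t$. A quadratic loss is outside our class, but its curvature is constant and its marginal value is affine. This accounts for the absence of the variance from the strategy in \cite{ZT}.
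\end{remark}

Next we give conditions for (A) in terms of $U$. Let $I=(U')^{-1}$. Call a positive random variable $Z$ a pricing kernel if $\E Z=1$ and $Z$ and $1/Z$ have all moments. The indirect utility $U_Z$ of a complete market with this kernel has inverse marginal utility $\E[ZI(yZ)]$.

\begin{theorem}\label{explicit}
Let $U$ satisfy Eq.(\ref{class}).
\begin{itemize}
\item[(i)] $U_Z$ has nonincreasing absolute prudence for every pricing kernel $Z$ if and only if there is a constant $\lambda\in\mathbb{R}$ such that
\begin{equation}\label{lambda}
R_UR_U''+(R_U')^2\le(1+4\lambda)R_U'-2\lambda^2\quad\text{on }(0,\infty).
\end{equation}
\item[(ii)] If Eq.(\ref{lambda}) holds, or if $R_U$ is concave, then (A) holds for every $T$ and $\theta$.
\item[(iii)] Let $I(y)=\int y^{-b}\nu(db)$, where $\nu$ is a finite positive measure whose support has minimum $b_1>0$ and maximum $b_2<\infty$. Then (A) holds for every $T$ if and only if
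\begin{equation}
b_1+b_2\le1+\sqrt{8b_1b_2}.
\end{equation}
If $b_1+b_2>2+\sqrt{12b_1b_2}$, then (C) fails for all large $T$.
\end{itemize}
\end{theorem}

\emph{Proof.} See Appendix. $\square$

The utilities in (iii) have completely monotone inverse marginals, and are studied in \cite{KZ} and \cite{MSZ}.

So far a risky salary has been compared with a sure one. We now compare two risky salaries that differ by an independent zero-mean shock. Write $\pi^*_H(0)$ for the initial holding when the total contribution is $H$.

\begin{theorem}\label{reversal}
Fix the market, $T$ and $x>0$. Let $\zeta$ be a nonconstant random variable with finitely many values and mean zero, independent of $W$, and let
\[
1<M<1/\Prob(\zeta\le0).
\]
\begin{itemize}
\item[(i)] Let $U$ be any utility satisfying Eq.(\ref{class}). For every sufficiently small $\varepsilon>0$ there are a date $\delta\in(0,T/2)$ and a two-valued total contribution $H\ge\varepsilon\|\zeta\|_\infty$, independent of $(W,\zeta)$ and revealed at $T/2$, with the following property. If $\zeta$ is revealed at $\delta$, then
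\begin{equation}\label{rev}
\pi^*_{H+\varepsilon\zeta}(0)>M\,\pi^*_H(0)>0.
\end{equation}
\item[(ii)] For every sufficiently small $\varepsilon>0$, Eq.(\ref{rev}) also holds with a constant $H\ge\varepsilon\|\zeta\|_\infty$, some $\delta\in(0,T/2)$, and a utility of the form
\begin{equation}\label{logmix}
p\ln w+(1-p)\ln(w+h),\qquad 0<p<1,\quad h>0.
\end{equation}
\end{itemize}
\end{theorem}

\emph{Proof.} See Appendix. $\square$

A small fair coin toss can therefore nearly double the holding. Since a zero-mean shock can have $\Prob(\zeta\le0)$ arbitrarily small, the factor $M$ is unbounded. The salary in (i) is very large, but most of it is lost with a small probability. The example relies on the absence of a leverage limit, and we make no claim about the size of the effect in calibrated models.

The utility in Eq.(\ref{logmix}) satisfies Eq.(\ref{class}) and has a completely monotone derivative. It thus meets the one-period conditions of \cite{PZ}, \cite{Kimball} and \cite{GP}, and yet (C) fails for it. So condition (A) cannot be replaced by its special case $t=T$.

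For power utility, one form of monotonicity does survive: scaling up a given salary risk increases risk aversion. This extends to gradually revealed risks a property known for risks revealed at the horizon \cite{FSS}.

\begin{proposition}\label{scale}
Let $U'(w)=w^{-\gamma}$ with $\gamma>0$. In any salary model, let $\psi_q$ be the value function when $H$ is replaced by $\E H+q(H-\E H)$, $0<q\le1$. For each $x>0$, the risk aversion $-\psi_q''(x)/\psi_q'(x)$ is nondecreasing in $q$, where $\psi_q''$ is the right derivative of $\psi'_q$. In a finite model, the initial stock holding is nonincreasing in $q$.
\end{proposition}

\emph{Proof.} See Appendix. $\square$

\section{Conclusion}

In a Black--Scholes market with an independent salary, the advice that salary risk calls for less stock has two meanings. As a comparison with a member who has no salary risk, in Kimball's sense, it is correct exactly when Merton's value function has nonincreasing absolute prudence at all dates. The dynamics of the salary then play no role. As a general comparison between two risky salaries, it fails for every utility satisfying Eq.(\ref{class}), even when the two salaries differ by a small independent zero-mean shock.

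Two questions remain open. First, we have not characterized the mean-preserving comparison (C) exactly, and have only placed it between (A) and (D). Second, our proof uses the completeness of the market between salary announcements. It does not cover a jump diffusion stock, portfolio constraints, or a salary correlated with the stock.\\

\noindent\textbf{Appendix}

We use the martingale solution of Merton's problem \cite{KLS}. The inverse of $\varphi_w(t,\cdot)$ is
\begin{equation}\label{It}
I_t(y)=\E[Z_{t,T}I(yZ_{t,T})],\qquad\text{so that}\qquad I_t(y)=\E[Z_{t,s}I_s(yZ_{t,s})]\quad(t\le s\le T).
\end{equation}
Define
\begin{equation}
r_t(y)=-yI_t'(y)=R(t,I_t(y)),\qquad \Phi_t(y)=-1/I_t'(y)=-\varphi_{ww}(t,I_t(y)).
\end{equation}
Eq.(\ref{class}) gives $1/c_2\le-yI'/I\le1/c_1$, and Eq.(\ref{It}) preserves these bounds. Hence
\begin{equation}\label{Rbound}
w/c_2\le R(t,w)\le w/c_1,
\end{equation}
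and $\Phi_t(0+)=0$. The derivative $\Phi_t'(y)$ is the absolute prudence at $w=I_t(y)$. So (A) holds if and only if every $\Phi_t$ is convex.

Under (A), $\Phi_t(y)/y$ and $\Phi_t(y)$ are nondecreasing. It follows that $r_t$ is nonincreasing, $R(t,\cdot)$ is nondecreasing, and $\varphi_w(t,\cdot)$ is convex.\\

\noindent\textbf{Finite models.}

Null atoms are discarded. Let $h_k$ be the minimum of $H$ on the current atom of $\T_k$. On each atom we define, backwards in time, a marginal value $m_t$ and its inverse $J_t$:
\begin{align}
m_T(x)&=U'(x+H),&&x>-H,\nonumber\\
m_{t_k-}(x)&=\E[m_{t_k}(x)\mid\T_{k-1}],&&x>-h_{k-1},\label{news}\\
J_t(y)&=\E[Z_{t,t_k}J_{t_k-}(yZ_{t,t_k})\mid\T_{k-1}],&&t_{k-1}\le t<t_k.\label{trade}
\end{align}
Thus news averages the marginal value, and trading averages its inverse.

\begin{lemma}\label{finite}
In a finite model, $\psi'=m_0$, and the unique optimal strategy is
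\begin{equation}\label{feedback}
\pi^*(t)=-\varpi Y(t)J_t'(Y(t))=-\varpi\frac{m_t}{m_t'}(\Xh^*(t))>0,
\end{equation}
where $Y(t)=m_t(\Xh^*(t))=\E_t\,U'(X^*(T))$. Before $t_1$ we have $Y(t)=m_0(x)Z_t$.
\end{lemma}

\begin{proof}
We first check that each $m$ is $C^1$ on its domain $(-h,\infty)$, with elasticity $-(x+h)m'/m$ between two positive constants. This holds at $T$. Eq.(\ref{trade}) averages the elasticities of $J+h$, so it preserves the property.

In Eq.(\ref{news}), let the successors have minima $h^i\ge h$ and elasticities $e_i$. The new elasticity is a weighted average of the numbers $e_i(x+h)/(x+h^i)$, so it is bounded above. Near $-h$ the terms with $h^i=h$ carry almost all the weight, and away from $-h$ the ratios are bounded below. So it is also bounded below. Consequently each $m$ is a decreasing bijection onto $(0,\infty)$, and $J$ and $yJ'$ are bounded by a multiple of $y^N+y^{-N}$ for some $N$. This justifies differentiation under the expectations.

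Start from $Y(0)=m_0(x)$. On $[t_{k-1},t_k)$ put $Y(t)=Y(t_{k-1})Z_{t_{k-1},t}$ and $\Xh^*(t)=J_t(Y(t))$. Extend $\Xh^*$ continuously to $t_k$, and put $Y(t_k)=m_{t_k}(\Xh^*(t_k))$. By Eq.(\ref{trade}), $\Xh^*$ is a $\mathbb{Q}$-martingale between the dates. It\^o's formula shows that it is generated by the strategy in Eq.(\ref{feedback}). This strategy grows at most linearly in $\Xh^*$, so it is square integrable. Also $X^*(T)>0$ and $Y(T)=U'(X^*(T))$.

The ratio $Y/Z$ changes only at the dates. By Eq.(\ref{news}) and independence, its jumps have conditional mean zero. It is bounded, because each jump multiplies it by at most the reciprocal of a transition probability. Therefore $Y$ is a martingale, and $\E[Y(T)\Xh(T)]=x'$ for every admissible strategy started from $x'$. By concavity,
\begin{equation}\label{super}
\E\,U(X(T))\le\E\,U(X^*(T))+m_0(x)(x'-x).
\end{equation}
This proves optimality. Since $m_0$ is continuous, it also gives $\psi'=m_0$. Strict concavity makes $X^*(T)$ unique, and $X^*(T)$ determines the $\mathbb{Q}$-martingale $\Xh^*$ and hence $\pi^*$.
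\end{proof}

\begin{lemma}\label{compare}
Assume (A). In a finite model, with $\bar H(t)=\E_tH$,
\begin{equation}\label{two}
-m_t'(x)\ge\Phi_t(m_t(x)),\qquad m_t(x)\ge\varphi_w(t,x+\bar H(t)).
\end{equation}
Consequently
\begin{equation}\label{finitebound}
0<\pi^*(t)\le\varpi r_t(Y(t))\le\pi^M(t,\Xh^*(t)+\bar H(t)).
\end{equation}
\end{lemma}

\begin{proof}
Both parts of Eq.(\ref{two}) are equalities at $T$. They pass through Eq.(\ref{news}) by Jensen's inequality, since $\Phi_{t_k}$ and $\varphi_w(t_k,\cdot)$ are convex. This step is the one-period argument of Kimball \cite{Kimball}.

In terms of the inverse functions, Eq.(\ref{two}) reads
\[
-J_t'(y)\le-I_t'(y),\qquad J_t(y)+\bar H(t)\ge I_t(y).
\]
These inequalities are linear, and $\bar H$ is constant between the dates. By Eq.(\ref{It}) they pass through Eq.(\ref{trade}). Finally, Eq.(\ref{finitebound}) follows from Eq.(\ref{feedback}), Eq.(\ref{two}) and the monotonicity of $r_t$.
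\end{proof}

\noindent\textbf{Approximation of a general salary model.}

Let $h(t)$ be the largest $\G_t$-measurable random variable that is almost surely at most $H$. Write $[a]_j=2^{-j}\lfloor2^j\min(a,j)\rfloor$. For each dyadic multiple $s$ of $T$ in $[0,T]$, fix a sequence of events generating $\G_s$ up to null sets.

The $j$-th finite model has dates $t_k=kT2^{-j}$ and total contribution $H^j=[H]_j$. Its $\sigma$-field at $t_k$ is generated by $[h(s)]_j$ and the first $j$ events for $\G_s$, over all grid dates $s\le t_k$. Since $h(T)=H$, this reveals $H^j$ at $T$. The conditional minima of $H^j$ satisfy
\begin{equation}\label{floor}
h^j_k\ge[h(t_k)]_j.
\end{equation}
Let $\F^j_t\subset\F_t$ be the member's information in this model, and let $\psi^j$ be its value function. Up to null sets, $\F^j_t$ increases to $\F_{t-}$ at each time $t$ outside the grids, and the predictable $\sigma$-fields increase to that of $\{\F_t\}$.

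\begin{lemma}\label{approx}
For every $x>0$, $\psi^j(x)\to\psi(x)$.
\end{lemma}

\begin{proof}
A strategy admissible in model $j$ is admissible in the original model, and $H^j\le H$. So $\psi^j\le\psi$.

Conversely, take an admissible $\pi$ with $\E\,U(X(T))>-\infty$. Replacing $\pi$ by $(1-\varepsilon)\pi$ gives the terminal wealth $(1-\varepsilon)X(T)+\varepsilon(x+H)$, whose expected utility is at least $(1-\varepsilon)\E\,U(X(T))+\varepsilon U(x)$. So we may assume that $X(T)\ge2\eta$ for a constant $\eta>0$.

By independence, $\Xh$ is also a $\mathbb{Q}$-martingale in the filtration $\{\F_t\vee\G_T\}$. Conditioning gives $\Xh(t)+H\ge2\eta$. For every $\varepsilon>0$,
\[
\Prob(H<h(t)+\varepsilon\mid\F_t)=\Prob(H<h(t)+\varepsilon\mid\G_t)>0\quad\text{a.s.}
\]
As $\Xh(t)$ is $\F_t$-measurable, it follows that
\begin{equation}\label{solvent}
\Xh(t)+h(t)\ge2\eta\quad\text{a.s.}
\end{equation}

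Let $\pi^j$ be the orthogonal projection of $\pi$, in $L^2(dt\otimes d\Prob)$, on the predictable processes of model $j$. Then $\pi^j\to\pi$ in this space, so $\sup_t|\Xh^j(t)-\Xh(t)|\to0$ in probability. Consider the process equal to $\Xh^j(t)+h_k^j$ on $[t_k,t_{k+1})$. It has only upward jumps, and for large $j$ it starts above $\eta$. Stop trading when it first reaches $\eta$. The stopped strategy has terminal wealth at least $\eta$ in model $j$.

By Eq.(\ref{floor}) and Eq.(\ref{solvent}),
\[
\Xh(t_k)+h^j_k\ge\min\big(2\eta,\;j-\sup\nolimits_t|\Xh(t)|\big)-2^{-j}\quad\text{for all }k.
\]
The paths of $\Xh$ are uniformly continuous, so the probability of stopping tends to zero. The terminal wealths therefore converge in probability to $X(T)$. Their utilities are at least $U(\eta)$, and Fatou's lemma gives $\liminf_j\psi^j(x)\ge\E\,U(X(T))$.
\end{proof}

\noindent\textbf{The proof of Theorem \ref{main}.}

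\emph{(A) implies (B) and (C).} Now let $\pi^j$, $\Xh^j$ and $Y^j$ denote the optimal processes of model $j$, and put $X^j=\Xh^j(T)+H^j$. By Lemma \ref{compare} and the monotonicity of $R(t,\cdot)$,
\begin{equation}\label{jbound}
0\le\pi^j(t)\le\varpi r_t(Y^j(t))\le\pi^M\big(t,\Xh^j(t)+\E[H\mid\F^j_t]\big).
\end{equation}
Eq.(\ref{Rbound}), the assumption $\E H^2<\infty$ and Gronwall's inequality show that $\pi^j$ is bounded in $L^2(dt\otimes d\Prob)$. Hence $X^j$ is bounded in $L^2$, and $\psi(x)<\infty$ by Lemma \ref{approx}. Along a subsequence, $\pi^j$ converges weakly to a predictable process $\pi^*$.

The average of $\pi^i$ and $\pi^j$ is admissible in the original model. By Lemma \ref{approx},
\[
0\le\E\Big[U\Big(\frac{X^i+X^j}{2}\Big)-\frac{U(X^i)+U(X^j)}{2}\Big]\le\psi(x)-\frac{\psi^i(x)+\psi^j(x)}{2}\longrightarrow0.
\]
On $(0,N]$ we have $-U''\ge c_1U'(N)/N$. Together with the $L^2$ bound, this shows that $X^j$ is Cauchy in probability. Its limit must equal its weak limit $X^*(T)=\Xh^*(T)+H$, which is therefore nonnegative. The positive parts of $U(X^j)$ are uniformly integrable, so $\E\,U(X^*(T))\ge\psi(x)$. Thus $\pi^*$ is optimal. Uniqueness follows as in Lemma \ref{finite}.

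The $L^2$ bound also gives $\Xh^j(T)\to\Xh^*(T)$ in $L^1(\mathbb{Q})$. By Doob's inequality we may pass to a subsequence along which $\Xh^j\to\Xh^*$ uniformly in $t$, almost surely. By Mazur's lemma, convex combinations of the tails of $(\pi^j)$ converge to $\pi^*$ almost everywhere. Hence
\begin{equation}\label{mazur}
0\le\pi^*\le\limsup_j\pi^j\qquad dt\otimes d\Prob\text{-a.e.}
\end{equation}
For all but countably many $t$, martingale convergence gives $\E[H\mid\F_t^j]\to\E_tH$ a.s. Since $\Xh^*(t)+\E_tH=X^*(t)+\E_t\int_t^T\xi L(s)ds$, Eq.(\ref{jbound}) and Eq.(\ref{mazur}) yield Eq.(\ref{C}).

Apply Eq.(\ref{super}) with $x'=x/2$ and no trading. It bounds $\E\,U'(X^j)=Y^j(0)$ by $2[\psi(x)-U(x/2)]/x$, so $U'(X^*(T))$ is integrable by Fatou's lemma. For $j\ge i$,
\[
Y^j(t)\ge\E\big[\inf\nolimits_{l\ge i}U'(X^l)\mid\F^j_t\big].
\]
Letting $j\to\infty$ and then $i\to\infty$, we obtain $\liminf_jY^j(t)\ge\E_t\,U'(X^*(T))$ a.s., for all but countably many $t$. If $\varphi_w(t,w)\le\E_t\,U'(X^*(T))$, the continuity and monotonicity of $r_t$ now give $\limsup_jr_t(Y^j(t))\le R(t,w)$. This proves Eq.(\ref{B}).

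\emph{(B) implies (A).} Let $H$ be revealed at $s\in(0,T)$, and let it equal $0$ with probability $p$ and $h>0$ otherwise. For $0<t<s$, the variable $Y(t)$ has a positive density on $(0,\infty)$. Apply Eq.(\ref{B}) with $w=I_t(Y(t))$. This gives $-J_t'(y)\le-I_t'(y)$ for almost all $(t,y)$, and then for all $(t,y)$ by continuity. Letting $t\uparrow s$, we get $-m_{s-}'\ge\Phi_s(m_{s-})$, that is,
\[
p\Phi_s(y_1)+(1-p)\Phi_s(y_2)\ge\Phi_s(py_1+(1-p)y_2),
\]
where $y_1=\varphi_w(s,w)$ and $y_2=\varphi_w(s,w+h)$. As $w,h>0$ and $p\in(0,1)$ are arbitrary, $\Phi_s$ is convex. The cases $s=0$ and $s=T$ follow by continuity.

\emph{(C) implies (D).} Take $p=1/2$ and $h=2\varepsilon$ in the same model. The same argument gives $-m'_{s-}(x)/m_{s-}(x)\ge1/R(s,x+\varepsilon)$ for all $x>0$. So
\[
w\longmapsto\frac{\varphi_w(s,w-\varepsilon)+\varphi_w(s,w+\varepsilon)-2\varphi_w(s,w)}{\varepsilon^2\varphi_w(s,w)}
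\]
is nonincreasing on $(\varepsilon,\infty)$. Its limit as $\varepsilon\to0$ is $\varphi_{www}/\varphi_w=(1+R_w)/R^2$. This function is therefore nonincreasing, which is (D). $\square$\\

\noindent\textbf{The proof of Theorem \ref{explicit}.}

For a risk tolerance $R$, consider at each wealth level the point
\[
(b,v)=\big(R',\;RR''+(R')^2\big).
\]
Absolute prudence is nonincreasing if and only if all these points satisfy $v\le b+2b^2$. If $\rho(z)$ is the risk tolerance at marginal utility $e^{-z}$, then $dw/dz=\rho$, and so $(b,v)=(\rho'/\rho,\rho''/\rho)$. Differentiating $\E[ZI(yZ)]$ gives
\begin{equation}\label{rho}
\rho_{U_Z}(z)=\E[Z\rho_U(z-\ln Z)].
\end{equation}
By Eq.(\ref{class}) we may differentiate twice more. Thus the point $(b,v)$ of $U_Z$ at marginal utility $y$ is the average of the points of $U$ at the wealth levels $I(yZ)$, with weights proportional to $ZR_U(I(yZ))$. Averaging formulas of this kind are familiar from risk sharing, see Hara et al.\cite{HHK}.

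(i) Every finite convex combination of points of $U$ arises in this way. Indeed, given wealth levels $w_i$ and weights $\alpha_i$, choose probabilities $p_i$ proportional to $\alpha_i/[U'(w_i)R_U(w_i)]$. Put $y=\sum_ip_iU'(w_i)$, and let $Z=U'(w_i)/y$ with probability $p_i$.

Suppose that every $U_Z$ has nonincreasing prudence. Then the convex hull of the points of $U$ is disjoint from the open convex set $\{v>b+2b^2\}$. A line separates the two sets, and it cannot be vertical. The hull therefore lies below the parallel tangent to the parabola, which has the form $v=(1+4\lambda)b-2\lambda^2$. This is Eq.(\ref{lambda}). Conversely, the half-plane below a tangent is closed under averaging and lies in $\{v\le b+2b^2\}$.

(ii) The first case follows from (i) with $Z=Z_{t,T}$. If $R_U$ is concave, it is nondecreasing because it is positive. So $\rho_U$ is nondecreasing and log-concave. For $Z=Z_{t,T}$, Eq.(\ref{rho}) is a Gaussian convolution. It preserves monotonicity, and it preserves log-concavity by Pr\'ekopa's theorem \cite{Prekopa}, as observed in \cite{KZ}. Hence $RR_{ww}\le0\le R_w(1+R_w)$.

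(iii) The case $b_1=b_2$ is power utility, so assume $b_1<b_2$. With $a=\theta^2(T-t)$,
\[
r_t(e^{-z})=\int b\,e^{g(b)}\nu(db),\qquad g(b)=bz+ab(b-1)/2.
\]
Thus $R_w$ is the mean $\bar b$, and $RR_{ww}$ is the variance, of the probability measure proportional to $be^{g(b)}\nu(db)$. This variance is at most $(\bar b-b_1)(b_2-\bar b)$.

The bound is approached as $a\to\infty$. To see this, fix $\bar b\in(b_1,b_2)$ and choose $z=z(a)$ so that the mean is $\bar b$. For small $\eta>0$, the maximum of the parabola $g$ over $[b_1+2\eta,b_2-2\eta]$ is attained at an endpoint. On the nearer of the intervals $[b_1,b_1+\eta]$ and $[b_2-\eta,b_2]$, the function $g$ exceeds that maximum by at least $a\eta^2/2$. Both intervals have positive $\nu$-measure, so the probability of $[b_1+2\eta,b_2-2\eta]$ tends to zero. The measures thus converge to the law on $\{b_1,b_2\}$ with mean $\bar b$.

It follows that, for $k=1,2$, the inequality $RR_{ww}\le kR_w(1+R_w)$ holds at all horizons if and only if $(b-b_1)(b_2-b)\le kb(1+b)$ for all $b>0$. If this condition fails, the inequality fails at all large horizons. Dividing by $b$ and minimizing, the condition becomes
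\[
b_1+b_2\le k+2\sqrt{(1+k)b_1b_2}.
\]
The case $k=1$ is (A). The case $k=2$ is (D), which is necessary for (C). $\square$\\

\noindent\textbf{The proof of Theorem \ref{reversal}.}

Put $x_0=2x$ and $y_0=\varphi_w(0,x_0)$, and define
\begin{equation}
f(w)=\max\{\varphi_w(0,w),\,y_0\},\qquad w>0.
\end{equation}
This marginal utility is risk averse below $x_0$ and risk neutral above it. We first show that two-valued salaries approximate it.

\emph{Step 1: construction of the salary.} Fix $s\in(0,T]$ and write $u=\varphi_w(s,\cdot)$. Let $H_0$ be revealed at $s$, and let it equal $0$ with probability $p$ and $h$ otherwise. We use the parameters $h>0$ and $k=(1-p)u(h)/p>0$, which determine $p$. By Eq.(\ref{news}),
\[
\frac{m_{s-}(w)}{p}=u(w)+k\,\frac{u(w+h)}{u(h)}.
\]
Let $K$ be the inverse of this function. The function lies above $u$, and below both $u+k$ and $u/p$. Hence
\begin{equation}\label{K}
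I_s(\eta)\le K(\eta)\le I_s(p\eta)\quad(\eta>0),\qquad K(\eta)\le I_s(\eta-k)\quad(\eta>k).
\end{equation}
By Eq.(\ref{trade}), the inverse of $m_0/p$ is $D_1+D_2$, where
\[
D_1(y)=\E[Z_sK(yZ_s);\,yZ_s>2k],\qquad D_2(y)=\E[Z_sK(yZ_s);\,yZ_s\le2k].
\]
The integrand of $D_1$ is at most $Z_sI_s(yZ_s/2)$. By Eq.(\ref{K}) and dominated convergence, $D_1(y)\to I_0(y)$ as $k\to0$, uniformly in $h$.

Under $\mathbb{Q}$, the variable $\ln Z_s$ is normal with variance $a=\theta^2s$. So the ratio of the $\mathbb{Q}$-densities of $yZ_s$ and $y'Z_s$ at a point $\eta$ is $C\eta^{\ln(y/y')/a}$, with $C$ depending only on $y$, $y'$ and $a$. Therefore
\begin{equation}\label{ratio}
\frac{D_2(y)}{D_2(y')}\le C(2k)^{\ln(y/y')/a}\longrightarrow0\qquad(y>y',\ k\to0),
\end{equation}
uniformly in $h$.

We now choose $h$. For fixed $k$, the number $D_2(y_0)$ is continuous in $h$, by Eq.(\ref{K}) and dominated convergence. If $h=1$ and $k\to0$, then $p\to1$, and Eq.(\ref{K}) gives $D_2(y_0)\to0$. If $k$ is fixed and $h\to\infty$, then Eq.(\ref{Rbound}) gives
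\[
u(w+h)/u(h)\ge(1+w/h)^{-c_2}\to1.
\]
So $K(\eta)\to\infty$ for each $\eta<k$, and $D_2(y_0)\to\infty$ by Fatou's lemma. For every small $k$ we can thus choose $h=h(k)$ with $D_2(y_0)=1$. Along this choice Eq.(\ref{K}) forces $p\to0$, and hence $h\to\infty$.

By Eq.(\ref{ratio}), $D_1(y)+D_2(y)$ now tends to $I_0(y)$ for $y>y_0$, and to $\infty$ for $y<y_0$. Inverting these decreasing functions gives
\begin{equation}\label{kink}
m_0(w)/p\longrightarrow f(w)\qquad(k\to0)\quad\text{for every }w>0.
\end{equation}

\emph{Step 2: the effect of the shock on $f$.} Let $d$ be the least positive value of $\zeta$. Put $x_1=x_0-\varepsilon d$ and $f_\varepsilon(w)=\E f(w+\varepsilon\zeta)$, where $2\varepsilon\|\zeta\|_\infty<x$. For $w\in(x_1,x_0)$, the point $w+\varepsilon\zeta$ lies above $x_0$ if $\zeta>0$, and below $x_0$ otherwise. Thus, uniformly on this interval as $\varepsilon\to0$,
\[
-\frac{f'(w)}{f(w)}\to\frac1{R(0,x_0)},\qquad
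-\frac{f_\varepsilon'(w)}{f_\varepsilon(w)}=\frac{\E[-\varphi_{ww}(0,w+\varepsilon\zeta);\,\zeta\le0]}{f_\varepsilon(w)}\to\frac{\Prob(\zeta\le0)}{R(0,x_0)}.
\]
Since $M\,\Prob(\zeta\le0)<1$, every sufficiently small $\varepsilon$ satisfies
\begin{equation}\label{logs}
\ln\frac{f(x_1)}{f(x_0)}>M\ln\frac{f_\varepsilon(x_1)}{f_\varepsilon(x_0)}.
\end{equation}
Fix such an $\varepsilon$. By Eq.(\ref{kink}), we can fix $k$ so that Eq.(\ref{logs}) holds with $m_0$ in place of $f$ and $\E\,m_0(\cdot+\varepsilon\zeta)$ in place of $f_\varepsilon$.

\emph{Step 3: the date of the shock.} The recursion (\ref{news})--(\ref{trade}) makes sense for a total contribution of either sign, since adding a constant only translates the wealth argument. Let $n^\delta$ be the marginal value at time $0$ for $H_0+\varepsilon\zeta$, where $\zeta$ is independent of $(W,H_0)$ and is revealed at $\delta<s$. Its inverse is $\E[Z_\delta K_\delta(yZ_\delta)]$, where $K_\delta$ is the inverse of $\E\,m_\delta(\cdot+\varepsilon\zeta)$.

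As $\delta\to0$, we have $m_\delta\to m_0$, so $K_\delta\to K_0$ locally uniformly. Moreover $|K_\delta-J_\delta|\le\varepsilon\|\zeta\|_\infty$, which gives a bound by a multiple of $y^N+y^{-N}$, uniformly in $\delta$. It follows that $n^\delta\to\E\,m_0(\cdot+\varepsilon\zeta)$ pointwise. For small $\delta$, therefore,
\[
\ln\frac{m_0(x_1)}{m_0(x_0)}>M\ln\frac{n^\delta(x_1)}{n^\delta(x_0)}.
\]
The mean value theorem, applied to $\ln m_0-M\ln n^\delta$, gives a point $w\in(x_1,x_0)$ with
\[
-\frac{m_0'(w)}{m_0(w)}>-M\,\frac{(n^\delta)'(w)}{n^\delta(w)}.
\]
Put $H=H_0+w-x$. Then $H\ge x-\varepsilon d\ge\varepsilon\|\zeta\|_\infty$, and by Eq.(\ref{feedback}) the last inequality is Eq.(\ref{rev}). Taking $s=T/2$ proves (i).

For (ii), take $U=\ln$ and $s=T$. A payment $H_0$ revealed at $T$ leads to the same strategies as no such payment and the utility $\E\ln(\cdot+H_0)$. This utility is Eq.(\ref{logmix}), and the remaining contribution $w-x$ is constant. $\square$\\

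\noindent\textbf{The proof of Proposition \ref{scale}.}

Here $R(t,w)=w/\gamma$, so (A) holds. In a finite model, $m_t^{-1/\gamma}$ is concave, by the argument that Carroll and Kimball \cite{CK} use for consumption functions. It is affine at $T$. Eq.(\ref{news}) preserves concavity, because the mean $(\sum_ip_ia_i^{-\gamma})^{-1/\gamma}$ is concave and increasing in $(a_i)$. Eq.(\ref{trade}) preserves the equivalent property that $a\mapsto J_t(a^{-\gamma})$ is convex.

Regard $g=(\psi')^{-1/\gamma}$ as a function of $w=x+\E H$. In a finite model it is concave. By Lemma \ref{compare} it is at most $\varphi_w(0,w)^{-1/\gamma}$, and $g'/g\ge1/w$, so $g(w)/w$ is nondecreasing.

These properties extend to every salary model. By Lemma \ref{approx}, $(\psi^j)'\to\psi'$ wherever $\psi$ is differentiable. The functions $((\psi^j)')^{-1/\gamma}$ are concave and locally uniformly bounded, so they converge locally uniformly, while $\E H^j\to\E H$. In particular, $\psi$ is $C^1$.

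Hence $\Gamma(w)=\gamma wg'(w)/g(w)$, with $g'$ the right derivative, is nonincreasing. By homogeneity, $\psi_q'(x)=q^{-\gamma}g(w/q)^{-\gamma}$. Therefore
\[
-\frac{\psi_q''(x)}{\psi_q'(x)}=\frac{\Gamma(w/q)}{w},
\]
which is nondecreasing in $q$. The statement about the holding follows from Eq.(\ref{feedback}). $\square$

\end{sloppypar}

\end{document}
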